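# Nonparametric identification and estimating equations for zero inflation and underreporting in clustered binary response data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A questionnaire on sensitive behavior can record a spurious zero because the subject is not at risk or because an event is denied. Fulton, Liu, Haynie and Albert (2015) handled the first mechanism with a parametric mixed model and expected the second to require a verification subsample. We show that, under a logit link, neither a model for the zeros nor verification data is needed. The probability of being at risk and the reporting rate of each question may be arbitrary functions of all the covariates, and the random intercept may have any nondegenerate distribution. Given one continuous covariate with a nonzero effect, the whole model is identified from four questions, or from three whose intercepts are not all equal. Neither count can be reduced. Our estimating equations give root-$N$ consistent, asymptotically normal estimators of the covariate effects and the true prevalence when the range of the linear predictor exceeds the spread of three distinct intercepts. For three questions and one covariate, this threshold is generically sharp.

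## 1. Introduction

Health surveys often ask each participant several yes-or-no questions about a sensitive experience, such as violence in a dating relationship. Someone who is not dating may answer "no" throughout, and someone who is dating may deny individual events. Both mechanisms are likely to depend on the risk factors under study. A higher rate of "yes" answers among depressed adolescents could thus reflect more dating, more disclosure or more violence. The investigator wants the last of these.

Parametric regression with excess zeros goes back to Lambert (1992) and Hall (2000), and zero-inflated item response models are now in use [Kuha, Zhang and Steele (2023)]. Follmann and Lambert (1991) and Butler and Louis (1997) studied identifiability with an unspecified random effect but accurate responses. For a single zero-inflated binary response, Diop, Diop and Dupuy (2011) assumed two logistic components and a continuous covariate excluded from one of them. Tomo, Eguchi and Yoneoka (2026) showed that, with shared covariates, the two components are identified only up to exchange. Hausman, Abrevaya and Scott-Morton (1998) allowed constant misclassification rates, and Lewbel (2000) let the rates vary provided that one regressor does not affect them. Phung et al. (2024) obtained bounds from a proxy for the inflation indicator.

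The closest work is in psychometrics. Without covariates or inflation, and with the responses reversed, our model is the one-parameter logistic model with guessing. Maris and Bechger (2009) showed that this model is not identified. San Martín, Rolin and Castro (2013) identified its item parameters under an unspecified ability distribution by fixing one guessing parameter. In our setting this amounts to knowing that one question is answered truthfully. Lemma 1 below uses the same rational structure of the logistic function as these papers.

Fulton et al. (2015) introduced a subject-level zero-inflated mixed model for the dating violence questions of the NEXT Generation Health Study. They assumed normal random effects, a constant inflation probability and truthful answers. They regarded parametric assumptions as unavoidable, and suggested that underreporting would call for a verification subsample. We remove all three assumptions at once for the logit link. Our setting differs from earlier work in that no covariate is excluded from any mechanism, no question is known to be reliable, and no form is given to the inflation probability, the reporting rates or the random effect distribution. To our knowledge, identification under these conditions is new.

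Section 2 derives two moment identities and the estimating equations built on them. Section 3 settles how many questions are needed for identifiability. Section 4 gives the large-sample theory and its converse. Section 5 returns to the dating violence study, and Section 6 is a discussion.

## 2. Method

Let $\mathbf Y=(Y_1,\dots,Y_J)'$ be the reported answers of a subject and $\mathbf Y^*$ the true ones. The covariates are $X=(U,V')'$, where $U$ is a scalar and $V\in\mathbb R^q$, with $q=0$ allowed. We observe $N$ independent copies of $(X,\mathbf Y)$.

The susceptibility indicator $Z$ satisfies $\Pr(Z=1\mid X)=p(X)$, and $\mathbf Y^*=\mathbf 0$ if $Z=0$. Given $Z=1$, a random intercept $b$ has distribution $G$ on $\mathbb R$, independently of $X$. The true answers are then conditionally independent, with
$$
\Pr(Y_j^*=1\mid X,b,Z=1)=\Lambda(\alpha_j+X'\gamma+b),\qquad \Lambda(t)=\frac{e^t}{1+e^t}.\tag{2.1}
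$$
Finally, $Y_j=Y_j^*B_j$. Given $X$, the $B_j$ are Bernoulli variables with means $s_j(X)$, independent of each other and of $(Z,b,\mathbf Y^*)$.

The distribution $G$ and the measurable functions $p,s_1,\dots,s_J$, with values in $(0,1]$, are unrestricted. Write $\gamma=(\gamma_1,\gamma_2')'$ to match $(U,V')'$. A constant can be moved between the intercepts and $b$, so we set $\alpha_2=0$. Relabeling the questions only changes this convention.

### 2.1. Moment identities

Put $w=e^{-b}$, $a_j=\exp(\alpha_j+x'\gamma)$ and $\sigma_j=s_j(x)a_j$. The law of $\mathbf Y$ given $X=x$ is determined by
$$
\mu_S(x)=E\Big(\prod_{j\in S}Y_j\Bigm| X=x\Big)=p(x)\prod_{j\in S}\sigma_j\int\prod_{j\in S}\frac1{a_j+w}\,dG,\qquad S\neq\emptyset.\tag{2.2}
$$
Define
$$
M(a)=\int\frac{dG}{a+w},\qquad m(t)=\int\Lambda(t+b)\,dG=e^tM(e^t),\qquad h(t)=t-\log m(t).
$$
The function $h(t)=-\log M(e^t)$ is real-analytic. Write $\Delta_\delta h(t)=h(t+\delta)-h(t)$. For any three questions, labeled so that $\{j,k,l\}=\{1,2,3\}$, let
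$$
K_j=\mu_j\mu_{123}-\mu_{jk}\mu_{jl},\qquad \tau_j=\mu_j\mu_{kl}.
$$

**Lemma 1.** *There is $C(x)\ge0$, positive exactly when $G$ is nondegenerate, such that*
$$
K_j=C\,s_ja_j,\qquad \tau_j-\tau_k=C\,(a_j-a_k).
$$

*Proof.* Let $\bar w$ and $\omega^2$ be the mean and variance of $w$ under the law proportional to $\prod_{j=1}^3(a_j+w)^{-1}dG$. Both are finite. With $c_j=a_j+\bar w$, (2.2) gives
$$
\mu_{kl}=\mu_{123}\frac{c_j}{\sigma_j},\qquad \mu_j=\mu_{123}\frac{c_kc_l+\omega^2}{\sigma_k\sigma_l}.
$$
Both identities follow with $C=\mu_{123}^2\,\omega^2/(\sigma_1\sigma_2\sigma_3)$. ∎

Suppose $G$ is nondegenerate. Since $\mu_j=p\sigma_jM(a_j)$, the lemma gives
$$
g_j:=\log\frac{K_j\mu_2}{K_2\mu_j}=\Delta_{\alpha_j}h(x'\gamma),\qquad j=1,3.\tag{2.3}
$$
If $\alpha_1<0<\alpha_3$, it also gives
$$
r:=\frac{\tau_3-\tau_2}{\tau_2-\tau_1}=\frac{e^{\alpha_3}-1}{1-e^{\alpha_1}}.\tag{2.4}
$$
The left sides are functions of the observable vector $\mu(x)$. The right sides involve neither $p$ nor the $s_j$.

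### 2.2. Estimating equations

Take three questions with $\alpha_1<0<\alpha_3$. Their order is that of the $\tau_j$, so it can be estimated consistently, and we treat it as known. Let $\beta=\gamma_2/\gamma_1$, $\delta_j=\alpha_j/\gamma_1$ and $\vartheta=(\beta',\delta_1,\delta_3)'$.

By (2.3), $g_j$ depends on $x$ only through $u+v'\beta$. Because differences commute, $\Delta_{\delta_3}g_1=\Delta_{\delta_1}g_3$ as functions of $u$. These two restrictions are free of $G$, and they will determine $\vartheta$. The remaining scale comes from (2.4), which reads
$$
r=\int_0^{\delta_3}e^{\gamma_1z}\,dz\Big/\int_{\delta_1}^0e^{\gamma_1z}\,dz.\tag{2.5}
$$
When $\delta_1\delta_3<0$, one integral increases and the other decreases in absolute value as $\gamma_1$ grows. The right side is therefore a bijection from $\gamma_1\in\mathbb R$ onto $(0,\infty)$ with nonvanishing derivative.

To turn these restrictions into estimators we use bias correction and cross-fitting, as in Chernozhukov et al. (2018). Let $\mathbf D_i$ be the vector of the seven products $\prod_{j\in S}Y_{ij}$, and let $f(u\mid v)$ be the density of $U$ given $V$. Split the sample in half. For subject $i$, let $\hat\mu$ and $\hat f$ be estimates from the other half. For a smooth function $g$ of $\mu$, put
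$$
\hat e_i(g)=\nabla g\{\hat\mu(X_i)\}'\{\mathbf D_i-\hat\mu(X_i)\}.
$$
Fix a compactly supported $C^2$ probability density $\chi$, and define
$$
\hat A_{ij}(c)=\int\chi(u-c)\,g_j\{\hat\mu(u,V_i)\}\,du+\frac{\chi(U_i-c)}{\hat f(U_i\mid V_i)}\,\hat e_i(g_j).
$$
Choose a set $\mathcal V$ of values of $V$ and a bounded interval $\mathcal W$. Let $\bar V$ be the mean of the $V_i$ lying in $\mathcal V$. For $z\in\mathcal W$ and $c_i=z-V_i'\beta$, set
$$
\hat\Psi(z;\vartheta)=\frac1N\sum_{i:V_i\in\mathcal V}
\begin{pmatrix}
\Delta_{\delta_3}\hat A_{i1}(c_i)-\Delta_{\delta_1}\hat A_{i3}(c_i)\\[2pt]
(V_i-\bar V)\,\hat A_{i3}(c_i)
\end{pmatrix}.\tag{2.6}
$$
When $q=0$, the second block is dropped.

The estimator $\hat\vartheta$ minimizes $\int_{\mathcal W}|\hat\Psi(z;\vartheta)|^2dz$ over a compact box $\Theta$. Let $\hat r$ be the sample mean of $r\{\hat\mu(X_i)\}+\hat e_i(r)$. We solve (2.5) for $\hat\gamma_1$, and set $\hat\gamma_2=\hat\gamma_1\hat\beta$ and $\hat\alpha_j=\hat\gamma_1\hat\delta_j$. At no stage is $G$ estimated.

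### 2.3. Reporting rates and marginal prevalence

Once the intercepts are known, Lemma 1 gives the reporting rates in closed form:
$$
s_j(x)=\frac{e^{\alpha_3}-e^{\alpha_1}}{e^{\alpha_j}}\cdot\frac{K_j(x)}{\tau_3(x)-\tau_1(x)}.\tag{2.7}
$$
The true prevalence $\pi_j=\Pr(Y_j^*=1)=E\{\mu_j(X)/s_j(X)\}$ is therefore
$$
\pi_j=\frac{e^{\alpha_j}}{e^{\alpha_3}-e^{\alpha_1}}\,E\,k_j\{\mu(X)\},\qquad k_j=\frac{\mu_j(\tau_3-\tau_1)}{K_j}.
$$
We obtain $\hat\pi_j$ by substituting $\hat\alpha$ and the sample mean of $k_j\{\hat\mu(X_i)\}+\hat e_i(k_j)$.

## 3. Model identifiability and its limits

We use the following conditions.

- **(A1)** $G$ is nondegenerate.
- **(A2)** $\gamma_1\ne0$. There is a set $\mathcal V_0$ of $q+1$ affinely independent points such that, for each $v\in\mathcal V_0$, the support of $X$ contains $I_v\times\{v\}$ for some nonempty open interval $I_v$.
- **(A3)** Either $J\ge4$, or $J=3$ and the intercepts are not all equal.

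The intervals in (A2) may be arbitrarily short, and $V$ may be discrete.

**Theorem 1.** *Under (A1)–(A3), the law of $(X,\mathbf Y)$ determines $\alpha$, $\gamma$ and $G$, and it determines $p,s_1,\dots,s_J$ almost everywhere. The competing parameter values need not satisfy (A1)–(A3).*

The key fact is that the translates of $h$ satisfy no linear relation, whatever $G$ may be.

**Lemma 2.** *(a) Let $\rho$ be a nonzero finite signed measure with compact support. Then $\int h(t+z)\,d\rho(z)$ does not equal a polynomial in $t$ on any open interval. The same holds for $h'$.*

*(b) Let $\alpha_1,\alpha_3,e_1,e_3$ be nonzero, with $\alpha_1\neq\alpha_3$. If the operators $\Delta_{e_3}\Delta_{\alpha_1}$ and $\Delta_{e_1}\Delta_{\alpha_3}$ coincide, then $e_1=\alpha_1$ and $e_3=\alpha_3$.*

*Proof.* (a) Suppose otherwise. By analyticity, $\int\ell(t+z)\,d\rho(z)$ is a polynomial on all of $\mathbb R$, where $\ell=\log m$. Convolving with a smooth bump, we may assume that $\rho$ has a smooth, compactly supported density, not identically zero. Let $k$ be the order of its first nonzero moment. Its $k$-fold primitive $\rho_0$ has compact support and nonzero integral.

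The function $P(t)=\int\ell(t+z)\rho_0(z)\,dz$ has a polynomial $k$th derivative, so it is a polynomial. Since $\ell(+\infty)=0$, we have $P\equiv0$. But $0<\ell'<1$ and $\ell(-\infty)=-\infty$, so $P(t)=\ell(t)\int\rho_0+O(1)$ is unbounded. This is a contradiction. The claim for $h'$ follows by integration.

(b) Apply both operators to $t\mapsto e^{zt}$ and compare the coefficients of $z^2$ and $z^3$. This gives $e_3\alpha_1=e_1\alpha_3$ and $e_3-e_1=\alpha_3-\alpha_1$, which imply the claim. ∎

*Proof of Theorem 1.* Let tildes mark a second parameter value with the same law. By Lemma 1, $\tilde G$ is nondegenerate, and the $\tilde\alpha_j$ have the same order and ties as the $\alpha_j$.

Each identity used below expresses a function of $\mu(x)$ as a real-analytic function of $x$. The expressions under the two parameter values agree almost everywhere, hence on the support of $X$. They therefore agree on the whole line $\mathbb R\times\{v\}$ for every $v\in\mathcal V_0$. Fix such a $v$, and put $t=x'\gamma$.

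If some triple has $\alpha_3\ne0$, then $g_3$ is nonconstant on this line by Lemma 2(a), so $\tilde\gamma_1\neq0$. In that event write
$$
c=\gamma_1/\tilde\gamma_1,\qquad x'\tilde\gamma=t/c+\lambda_v,\qquad h^*(t)=\tilde h(t/c+\lambda_v).
$$
Then (2.3) gives
$$
\Delta_{\alpha_j}h=\Delta_{c\tilde\alpha_j}h^*,\qquad j=1,3.\tag{3.1}
$$

*Case 1: three intercepts are distinct.* Label them so that $\alpha_1<0<\alpha_3$. By (3.1),
$$
\Delta_{c\tilde\alpha_3}\Delta_{\alpha_1}h=\Delta_{c\tilde\alpha_1}\Delta_{\alpha_3}h.
$$
By Lemma 2(a) the two operators coincide, and Lemma 2(b) yields $c\tilde\alpha_j=\alpha_j$. Thus the two parameter values share $\delta_1$ and $\delta_3$. They also share $r$, so (2.5) gives $\tilde\gamma_1=\gamma_1$, and hence $\tilde\alpha_j=\alpha_j$ for $j=1,3$.

*Case 2: the intercepts take exactly two values.* Choose a triple with $\alpha_1=\alpha_2=0\neq\alpha_3$. By (2.2) and Lemma 1,
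$$
\frac{\mu_{12}(\tau_3-\tau_1)}{\mu_1K_2}=(e^{\alpha_3}-1)\,h'(t).
$$
Hence $(e^{\alpha_3}-1)h'=c(e^{\tilde\alpha_3}-1)(h^*)'$. Substituting this into the derivative of (3.1) gives
$$
c(e^{\tilde\alpha_3}-1)\,\Delta_{\alpha_3}h'=(e^{\alpha_3}-1)\,\Delta_{c\tilde\alpha_3}h'.
$$
Lemma 2(a) forces $c\tilde\alpha_3=\alpha_3$ and $c(e^{\tilde\alpha_3}-1)=e^{\alpha_3}-1$. Since $(e^y-1)/y$ is strictly increasing, $\tilde\alpha_3=\alpha_3$ and $c=1$.

*Case 3: $J\ge4$ and all intercepts are zero.* Let $M_k(t)=\int(e^t+w)^{-k}dG$ and $H=1/h'=M_1/(e^tM_2)$. The ratios
$$
Q=\frac{M_1M_3}{M_2^2}=\frac{\mu_1\mu_{123}}{\mu_{12}\mu_{13}},\qquad
R=\frac{M_2M_4}{M_3^2}=\frac{\mu_{12}\mu_{1234}}{\mu_{123}\mu_{124}}
$$
are observable. From $M_k'=-ke^tM_{k+1}$ we obtain
$$
H+H'=2Q-1,\qquad HQ'=Q(4Q-1-3QR).\tag{3.2}
$$
By (A1) and the Cauchy–Schwarz inequality, $Q>1$, while $Q\to1$ as $t\to\infty$. So $Q$ is nonconstant, and $\tilde\gamma_1\ne0$.

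Since $dQ/du=\gamma_1Q'$, the second equation in (3.2) determines $\mathcal H=H/\gamma_1$ as a function of $u$. The first equation becomes $\gamma_1\mathcal H+d\mathcal H/du=2Q-1$, which determines $\gamma_1$. Thus $\tilde\gamma_1=\gamma_1$, and $\tilde h'(x'\tilde\gamma)=h'(x'\gamma)$ on the line.

*Remaining parameters.* In every case $\tilde\gamma_1=\gamma_1$, and for some $\delta\neq0$,
$$
\Delta_\delta\tilde h(t+\lambda_v)=\Delta_\delta h(t),\qquad \lambda_v=v'(\tilde\gamma_2-\gamma_2),\quad v\in\mathcal V_0.
$$
So $\Delta_\delta h(t-\lambda_v)$ does not depend on $v$, and by Lemma 2(a) the $\lambda_v$ are all equal. Affine independence gives $\tilde\gamma_2=\gamma_2$.

Now $\log\tilde m-\log m$ has period $\delta$ and tends to zero at $+\infty$, so it vanishes. Hence $\tilde M=M$, and uniqueness of the Stieltjes transform gives $\tilde G=G$.

In Cases 1 and 2, any further question $l$ can be grouped with two questions whose intercepts are known and different. The second identity of Lemma 1 then determines $a_l$. With $\alpha$, $\gamma$ and $G$ known, $\mu_{jk}/\mu_k$ determines $s_j$, and $\mu_j$ then determines $p$. ∎

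The last step shows more. In Cases 1 and 2, only three questions need to share the predictor $X'\gamma$. Each of the others may have an arbitrary regression function in place of $\alpha_l+X'\gamma$, and that function is identified too.

Conditions (A1) and (A3) cannot be dropped.

**Proposition 1.** *Let $X$ be bounded, and let $p$ and the $s_j$ be bounded away from one.*

*(a) If $J=2$ or $G$ is degenerate, every $\tilde\gamma$ near $\gamma$ is compatible with the law of the data.*

*(b) If $J=3$ and the intercepts are equal, there is a nondegenerate $G$ for which $\kappa\gamma$ is compatible with the law of the data for every $\kappa$ near 1.*

*Proof.* (a) If $G$ is degenerate, a change in $\gamma$ is absorbed by the $s_j$. If $J=2$, let $\tilde m_S$ be (2.2) evaluated at $\tilde\gamma$ with $p=s_j=1$. The choice
$$
\tilde s_1=\frac{\mu_{12}\tilde m_2}{\mu_2\tilde m_{12}},\qquad
\tilde s_2=\frac{\mu_{12}\tilde m_1}{\mu_1\tilde m_{12}},\qquad
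\tilde p=\frac{\mu_1}{\tilde s_1\tilde m_1}
$$
reproduces all three moments. In both cases the new functions lie in $(0,1]$ when $\tilde\gamma$ is near $\gamma$.

(b) For $\kappa>1/2$, define
$$
H_\kappa(t)=1+\int_0^\infty\frac{e^{-z}\,dz}{1+e^{(t-z)/(4\kappa)}},\qquad
\ell_\kappa(t)=-\int_t^\infty\{1-1/H_\kappa(z)\}\,dz.
$$
Both extend analytically to the strip $|\operatorname{Im}t|<\pi$. There $\operatorname{Re}H_\kappa>1$, so $0<\operatorname{Re}\ell_\kappa'<1$. Consequently $0<\operatorname{Im}\ell_\kappa<\pi$ on the upper half of the strip.

The function $F(a)=\exp\ell_\kappa(\log a)$ is therefore analytic off $(-\infty,0]$, is positive on $(0,\infty)$, and maps the upper half-plane into itself. Any such function with a finite limit at $0+$ has the form
$$
F(a)=f_0+f_1a+\int_{(0,\infty)}\frac a{a+w}\,d\nu(w),
$$
with $f_0,f_1\ge0$ and $\nu$ a positive measure [Schilling, Song and Vondraček (2012), Theorem 6.2]. Here $F(0+)=0$ and $F(\infty)=1$, so $f_0=f_1=0$ and $\nu$ is a probability measure. It defines a distribution $G_\kappa$ with $1/h'=H_\kappa$.

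The first equation of (3.2) gives $2Q_\kappa(t)-2=\{1+e^{t/(4\kappa)}\}^{-1}$. Thus $G_\kappa$ is nondegenerate, and $Q_\kappa(\kappa t)$ does not depend on $\kappa$.

Let $m_{k,\kappa}=\int\Lambda(\kappa x'\gamma+b)^k\,dG_\kappa$. We have shown that $m_{1,\kappa}m_{3,\kappa}/m_{2,\kappa}^2$ is free of $\kappa$. So there are $d_0(x),d_1(x)>0$ with $d_0d_1^km_{k,\kappa}=m_{k,1}$ for $k=1,2,3$. Both tend to one uniformly as $\kappa\to1$. The parameters $(\kappa\gamma,G_\kappa,d_0p,d_1s_j)$ then give the same law as $(\gamma,G_1,p,s_j)$. ∎

Although $p$ is identified, its overall level cannot be tested. For $0<c<1$, the law under $(cp,G)$ is the total variation limit of the laws in which $p$ is unchanged and $G$ is replaced by a mixture giving weight $c$ to $G$ and weight $1-c$ to a point tending to $-\infty$. A test of $p\equiv1$ that is valid for every $G$ thus has no power beyond its level against constant $p<1$. This is the phenomenon described by Link (2003). As the next section shows, it does not affect $\gamma$, the $s_j$ or the $\pi_j$.

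## 4. Large-sample properties

### 4.1. Setting one: The covariate range covers the intercepts

Assume the following for some $\epsilon>0$.

- **(B1)** $X$ is bounded, $G$ is nondegenerate, $p,s_j\ge\epsilon$, $\gamma_1\neq0$ and $\alpha_1<0<\alpha_3$.
- **(B2)** $\Pr(V\in\mathcal V)>0$, and $\operatorname{var}(V\mid V\in\mathcal V)$ is nonsingular. There is an interval $\mathcal T$ of length greater than $(\alpha_3-\alpha_1)/|\gamma_1|$ such that $f(u\mid v)\ge\epsilon$ whenever $v\in\mathcal V$ and $u+v'\beta\in\mathcal T$.

Call $(\mathcal W,\chi,\Theta)$ *admissible* if it meets three requirements. The true value $\vartheta_0$ is interior to $\Theta$. We have $\delta_1\delta_3<0$ on $\Theta$. Finally, $f\ge\epsilon$ on the supports of all translates of $\chi$ that occur in (2.6) for $v\in\mathcal V$, $z\in\mathcal W$ and $\vartheta\in\Theta$. Under (B2), admissible choices exist, since $\mathcal W$, $\Theta$ and the support of $\chi$ can be taken small.

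- **(B3)** $\sup_x|\hat\mu-\mu|=o_P(1)$ and $\|\hat\mu-\mu\|=o_P(N^{-1/4})$. On the supports just described, $\hat f\ge\epsilon/2$ and $\|\hat f-f\|=o_P(N^{-1/4})$. The norms are those of $L^2(P_X)$.

Under the usual design conditions, standard smoothers satisfy (B3) when $p$, the $s_j$ and $f$ have Hölder smoothness greater than half the number of continuous covariates. No smoothness or tail condition is placed on $G$.

**Theorem 2.** *Assume (B1)–(B3), with an admissible choice of $(\mathcal W,\chi,\Theta)$. Then $(\hat\alpha_1,\hat\alpha_3,\hat\gamma,\hat\pi_1,\hat\pi_2,\hat\pi_3)$ is asymptotically linear, and $\sqrt N$ times its error converges to a centered normal law. The plug-in sandwich estimator of the covariance is consistent. The estimators of $s_j$ obtained from (2.7) have uniform error $O_P(\sup_x|\hat\mu-\mu|+N^{-1/2})$.*

*Proof.* By (B1) and Lemma 1, $\mu(x)$ lies in a compact set on which $\mu_j$, $K_j$, $\tau_2-\tau_1$ and $\tau_3-\tau_2$ are positive. With probability tending to one, $\hat\mu$ therefore stays in a fixed neighborhood of this set on which $g_j$, $r$ and $k_j$ have bounded derivatives up to second order. A superscript or subscript $0$ marks true values.

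*Step 1: The effect of $\hat\mu$ and $\hat f$.* Let $e_i(g)$ be $\hat e_i(g)$ evaluated at the true $\mu$, and put $A_j(c,v)=\int\chi(u-c)g_j\{\mu(u,v)\}\,du$. Write
$$
\hat A_{ij}(c)=A_j(c,V_i)+\frac{\chi(U_i-c)}{f(U_i\mid V_i)}\,e_i(g_j)+R_{ij}(c).\tag{4.1}
$$
Given $V_i$ and the other half of the sample, the mean of $R_{ij}(c)$ is
$$
\int\chi(u-c)\Big\{g_j(\hat\mu)-g_j(\mu)+\frac f{\hat f}\,\nabla g_j(\hat\mu)'(\mu-\hat\mu)\Big\}\,du.
$$
The expression in braces is $O(|\hat\mu-\mu|^2+|\hat\mu-\mu||\hat f-f|)$, and $1\le f/\epsilon$ on the range of integration.

Multiply $R_{ij}$ by any bounded function of $V_i$ that vanishes off $\mathcal V$. By (B3), given the other half, the product has mean $o_P(N^{-1/2})$ and second moment $o_P(1)$. These bounds are uniform over the arguments used in (2.6). By Chebyshev's inequality, the sample average of the products is $o_P(N^{-1/2})$ in $L^2(\mathcal W)$ for each fixed $\vartheta$.

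The same calculation shows that the sample mean of $g\{\hat\mu(X_i)\}+\hat e_i(g)$ differs from that of $g\{\mu(X_i)\}+e_i(g)$ by $o_P(N^{-1/2})$, for $g=r$ and $g=k_j$.

*Step 2: The limiting equations.* Let $\eta(z)=\int\chi(y)\,h\{\gamma_1(z+y)\}\,dy$. By (2.3),
$$
A_j(c,v)=\Delta_{\delta_j^0}\,\eta(c+v'\beta_0).
$$
Lemma 2(a) applies to $\eta$, because a convolution of nonzero compactly supported measures is nonzero.

Given the other half, the summands of (2.6) and their derivatives in $\vartheta$ are bounded and Lipschitz in $(z,\vartheta)$, with constants free of $N$. Apply a uniform law of large numbers and the bias bound of Step 1, which also holds with $\chi'$ in place of $\chi$. It follows that $\hat\Psi$ and $\partial_\vartheta\hat\Psi$ converge uniformly in probability to $\Psi$ and $\partial_\vartheta\Psi$. Up to the factor $\Pr(V\in\mathcal V)$, the two blocks of $\Psi$ are
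$$
\Psi_1=E_{\mathcal V}\big\{(\Delta_{\delta_3}\Delta_{\delta_1^0}-\Delta_{\delta_1}\Delta_{\delta_3^0})\,\eta(z+L)\big\},\qquad
\Psi_2=\operatorname{cov}_{\mathcal V}\big\{V,\ \Delta_{\delta_3^0}\eta(z+L)\big\}.
$$
Here $L=V'(\beta_0-\beta)$, and the subscript denotes conditioning on $V\in\mathcal V$.

*Step 3: Uniqueness and rank.* If $\beta\ne\beta_0$, then $L$ is nondegenerate. The function $(\beta_0-\beta)'\Psi_2$ is the integral of $\Delta_{\delta_3^0}\eta(z+y)$ against the nonzero measure $(y-E_{\mathcal V}L)\,dP_L(y)$. By Lemma 2(a), it cannot vanish on $\mathcal W$. If $\beta=\beta_0$ and $\Psi_1$ vanishes on $\mathcal W$, Lemma 2 gives $\delta_j=\delta_j^0$. Thus $\vartheta_0$ is the only zero of the limiting criterion, and $\hat\vartheta$ is consistent.

At $\vartheta_0$, the derivatives of $\Psi_1$ and $\Psi_2$ in a direction $(\dot\beta,\dot\delta_1,\dot\delta_3)$ are
$$
\dot\delta_3\,\Delta_{\delta_1^0}\eta'(z+\delta_3^0)-\dot\delta_1\,\Delta_{\delta_3^0}\eta'(z+\delta_1^0)
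\qquad\text{and}\qquad
-\operatorname{var}_{\mathcal V}(V)\,\dot\beta\;\Delta_{\delta_3^0}\eta'(z).
$$
The points $\delta_1^0$, $\delta_3^0$ and $\delta_1^0+\delta_3^0$ are distinct. By Lemma 2(a), both derivatives vanish on $\mathcal W$ only for the zero direction. Writing $\dot\Psi=\partial_\vartheta\Psi(\cdot\,;\vartheta_0)$, we conclude that $\Gamma=\int_{\mathcal W}\dot\Psi'\dot\Psi\,dz$ is nonsingular.

*Step 4: Linearization.* At $\vartheta_0$ we have $A_j(c_i,V_i)=\Delta_{\delta_j^0}\eta(z)$ for every $i$. The first terms of (4.1) therefore cancel exactly in both blocks of (2.6). By Step 1,
$$
\sqrt N\,\hat\Psi(\cdot\,;\vartheta_0)=N^{-1/2}\sum_i\zeta_i+o_P(1)\quad\text{in }L^2(\mathcal W).
$$
Here $\zeta_i$ is the $i$th summand of (2.6), taken as zero if $V_i\notin\mathcal V$, with $\bar V$ replaced by $E_{\mathcal V}V$ and $\hat A_{ij}$ replaced by the middle term of (4.1). The $\zeta_i$ are independent, identically distributed, bounded and centered.

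The first-order condition for $\hat\vartheta$ and the uniform convergence of $\partial_\vartheta\hat\Psi$ now give
$$
\sqrt N(\hat\vartheta-\vartheta_0)=-\Gamma^{-1}N^{-1/2}\sum_i\int_{\mathcal W}\dot\Psi'\zeta_i\,dz+o_P(1).
$$
The estimators in the theorem are smooth functions of $\hat\vartheta$ and of the sample means treated in Step 1, so the delta method applies. Their influence functions are Lipschitz in $\mu$, $1/f$, $\dot\Psi$ and the finite-dimensional parameters. All of these are estimated consistently, which gives consistency of the covariance estimator. The last claim follows from (2.7). ∎

Admissibility requires $\Theta$ to contain the truth, and a consistent pilot estimator for locating $\Theta$ is available. Fit the right sides of (2.3) and (2.4) to $g_j\{\hat\mu(X_i)\}$ and $r\{\hat\mu(X_i)\}$ by least squares. Let $(\alpha,\gamma)$ range over any compact set that contains the truth and has $\alpha_1<0<\alpha_3$. Let $h$ range over the functions
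$$
-\log\int\frac{1+w}{e^t+w}\,d\nu(w),\qquad \nu\text{ a probability measure on }[0,\infty].
$$
This family is compact under locally uniform convergence, consists of real-analytic functions, and contains the true $h$ up to an additive constant. In Case 1 of Theorem 1, the identification of $(\alpha,\gamma)$ used only the analyticity of $\tilde h$, and (B2) implies (A2). The limiting least squares criterion therefore vanishes only at the true $(\alpha,\gamma)$, and compactness gives consistency.

### 4.2. Setting two: The covariate range is too short

With a single covariate, (B2) says that the range of $\gamma U$ exceeds $\alpha_3-\alpha_1$. Below this threshold the model remains identified, but the parametric rate is lost. The argument resembles the periodicity theorem of Fine and Wilf (1965).

**Theorem 3.** *Let $J=3$, and let $X=U$ have a bounded density on an interval $I$. Assume (B1), that $p$ and the $s_j$ are bounded away from one, and that $G$ has infinite support. Suppose that $\alpha_3/\alpha_1$ is irrational and*
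$$
|\gamma|\,|I|<\alpha_3-\alpha_1.
$$
*Then the infimum of the Fisher information for $\gamma$ over smooth one-dimensional submodels is zero. Hence no regular root-$N$ estimator of $\gamma$ exists.*

*Proof.* Since the $a_j$ are distinct, partial fractions in (2.2) give
$$
\mu_S=d_0\prod_{j\in S}d_j\cdot F_S(r,g_1,g_3),\qquad d_0=p\,M(a_2)(a_2-a_1),\quad d_j=\frac{s_ja_j}{a_2-a_1}.
$$
Here $F_S=\sum_{j\in S}e^{-g_j}\prod_{k\in S\setminus\{j\}}(o_k-o_j)^{-1}$, with $g_2=0$ and $(o_1,o_2,o_3)=(-1,0,r)$.

Let $\xi(b)$ be bounded, with $\int\xi\,dG=0$. Consider the submodel with coefficient $\gamma+\theta$, random effect law $(1+\theta\xi)\,dG$ and unchanged intercepts. Multiply $p$ and the $s_j$ by smooth factors so that $d_0,\dots,d_3$ stay fixed. This is feasible for small $\theta$.

Along this path $r$ is constant, and all cell probabilities are bounded away from zero. The Fisher information at $\theta=0$ is thus at most a constant, free of $\xi$, times
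$$
\sum_{j=1,3}\int_{\gamma I}\Big\{\frac t\gamma\,\Delta_{\alpha_j}h'(t)-\Delta_{\alpha_j}\phi_\xi(t)\Big\}^2dt,\qquad
\phi_\xi(t)=\frac1{m(t)}\int\Lambda(t+b)\,\xi(b)\,dG.
$$
It suffices to show that the pairs $(\Delta_{\alpha_1}\phi_\xi,\Delta_{\alpha_3}\phi_\xi)$ are dense in $L^2(\gamma I)^2$.

Let $(\psi_1,\psi_3)$ be orthogonal to all of these pairs, and extend it by zero outside $\gamma I$. Put $\psi=\Delta_{-\alpha_1}\psi_1+\Delta_{-\alpha_3}\psi_3$. Then $\int\psi\phi_\xi\,dt=0$ for every $\xi$, so
$$
\int\frac{\psi(t)}{m(t)}\,\frac{e^t}{e^t+w}\,dt
$$
is constant in $w$ on the support of $e^{-b}$. This function is analytic on the Riemann sphere outside a compact interval of the negative axis, and it vanishes at infinity. The support of $e^{-b}$ has an accumulation point in $[0,\infty]$, so the function vanishes identically. Stieltjes inversion gives $\psi=0$.

Take Fourier transforms in $\psi=0$ at the frequencies $2\pi k/\alpha_3$, for nonzero integers $k$. Since $\alpha_3/\alpha_1$ is irrational, the transform of $\psi_1$ vanishes at all of them. The $\alpha_3$-periodization of $\psi_1$ is therefore constant, and that of the distributional derivative $\psi_1'$ is zero. It follows that
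$$
\Omega=-\sum_{k\ge0}\psi_1'(\cdot-k\alpha_3)
$$
has compact support and satisfies $\psi_1'=\Delta_{-\alpha_3}\Omega$. Differentiating $\psi=0$ shows that $\psi_3'+\Delta_{-\alpha_1}\Omega$ is periodic. It also has compact support, so $\psi_3'=-\Delta_{-\alpha_1}\Omega$.

Suppose $\Omega\ne0$, and let $[t_-,t_+]$ be the convex hull of its support. Then $t_++\alpha_3$ lies in the support of $\psi_1$, and $t_-+\alpha_1$ lies in the support of $\psi_3$. This forces $|\gamma||I|\ge\alpha_3-\alpha_1$, a contradiction. Hence $\Omega=0$ and $\psi_1=\psi_3=0$, which proves density.

By the convolution theorem [van der Vaart (1998), Theorem 8.8], the limit law of a regular estimator would have a normal factor with variance equal to the inverse information of each of these submodels. These variances are unbounded, so no such estimator exists. ∎

## 5. Dating violence example

We have not reanalyzed the NEXT data or run simulations, but the published fit indicates how the conditions apply. The five perpetration questions share their covariate effects, as do the five victimization questions. The interactions with question type are covered by the remark after Theorem 1.

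In Table 6 of Fulton et al. (2015), the maximum-likelihood effects for throwing, threatening and pushing are $-1.003$, $-0.754$ and $-0.332$, a spread of $0.67$. The depression score ranges from 1 to 5 and has coefficient $0.192$, so it moves the predictor by $0.77$. This suggests that the range condition holds, though narrowly. The comparison is only indicative, because those estimates use a probit link and ignore underreporting.

The identifying signal can be small. Take $(a_1,a_2,a_3)=(1,2,3)$ and $p=s_j=1$, and let $w$ equal 1 or 3 with equal probability. Direct calculation gives
$$
(K_1,K_2,K_3)=(1,2,3)/480,\qquad (\tau_1,\tau_2,\tau_3)=(63,64,65)/480,
$$
in agreement with Lemma 1. Contrasts of this size require large samples.

## 6. Discussion

In a logistic random intercept model, the effect of a risk factor on an event can be separated from its effects on being at risk and on disclosure, without modeling either. Within-subject correlation, usually treated as a nuisance, makes this possible: by Proposition 1, identification fails when the random intercept is degenerate. The correlation yields two functions of the covariates that are differences of a single unknown curve. The compatibility of these differences then replaces the usual assumption that one question is answered truthfully.

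The results rest on the logit link, on a random intercept that is independent of the covariates among susceptible subjects, and on the absence of false positives. They also require denials to be independent given the covariates. A subject who denies everything as a matter of policy is counted under $Z=0$, so events concealed in that way do not enter $\pi_j$. The model can be checked in part, because (2.4) requires an observable function of the covariates to be constant. Under any other link, $g_j$ still depends on $x$ only through $x'\gamma$, so the second block of (2.6) remains a valid estimating equation for ratios of coefficients. The scale equation (2.5) is specific to the logit.

We do not claim that our estimator is efficient. We have also not determined the rates for tied intercepts, or the exact range threshold when $\alpha_3/\alpha_1$ is rational. Whether Theorem 1 has an analogue for the probit link remains open.
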